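\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathbb{I}}

\title{How Many Bits Does It Take to Preserve a Two-Dimensional Ranking?\\ A Polynomial Lower Bound for Every Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M$ queries rank $N$ documents by inner product in $\R^2$. We ask how many bits per document are needed to reproduce these rankings by inner products of quantized vectors. The documents may be re-embedded freely in any dimension $d$, and the queries may stay real. We prove that every alphabet of at most $2^{Bd}$ vectors in $\R^d$, $B\ge1$, fails on some such task unless $d\ge M$ or $Bd^5=\Omega(N)$. The worst-case bit budget is therefore $Bd=\Omega(\min\{M,N^{1/5}\})$, whereas counting configurations gives only a logarithmic bound. This holds for integers, floating-point numbers and every other format fixed before the task is seen. It is tight up to a factor $O(\ln N)$ in every fixed dimension $2\le d<M$, and also over all dimensions when $M\le N^{1/5}$. The bound extends to product, additive and neural quantizers fitted to the task, with a loss polynomial in the size of the decoder. It also has an approximate form: the worst-case budget for getting all but an $\varepsilon$ fraction of pairwise comparisons right is $(1/\varepsilon)^{\Theta(1)}$. The results apply to long ordered top-$k$ lists, and to top-$k$ sets that must stay correct when the corpus is filtered, even for $k=1$.
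\end{abstract}

\section{Introduction}

A dense retriever orders documents by the inner products of their vectors with a query vector. Most theory of this model measures capacity by the dimension of the vectors and treats their coordinates as real numbers \citep{weller,wang,bangachev}. An index, however, holds finitely many bits per document. Low dimension is a meaningful measure of capacity only to the extent that it can be converted into a short code.

Okajima and Yoshida \citep{okajima} showed that the conversion is not free. Dimension $O(k)$ suffices to retrieve every $k$-subset of $N$ documents over the reals, but with $B$ bits per coordinate one needs $Bd=\Omega(k\ln(N/k))$. Their bound is the logarithm of the number of queries. It is therefore consistent with an optimistic view, under which quantization costs only logarithmic factors once the format is well chosen and some extra dimensions are allowed. They also asked what can be said about learned codebooks and about approximate retrieval.

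We study the direct form of the question. Given a task that real vectors of very low dimension solve, how long must a code be to return the same rankings? Showing that the given vectors are sensitive to rounding does not answer this. A different embedding, in a higher dimension and another number format, could induce the same rankings. A lower bound has to exclude all of them.

\paragraph{Contributions} We show that the optimistic view fails in the worst case, already for rankings realized in the plane. Scores are exact inner products throughout.

\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item Every alphabet of at most $2^{Bd}$ vectors in $\R^d$, $B\ge1$, fails on some planar ranking task with $d+1$ queries and $O(Bd^5)$ documents (Theorem~\ref{thm:alphabet}). In fixed dimension, a single document vector must be nearly as long as a description of the entire task. In unrestricted dimension, planar tasks with $M\le N^{1/5}$ queries need nearly as many bits as arbitrary rankings. Both statements are tight up to $O(\ln N)$ (Proposition~\ref{prop:upper}).
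\item A polynomial bound persists when the codebook is fitted to the task, provided its decoder is piecewise polynomial and has a limited number of real parameters (Theorem~\ref{thm:learned}). This covers product quantization.
\item For these alphabets and codebooks, the worst-case fraction of misordered pairs decreases only polynomially with the number of bits (Theorem~\ref{thm:approx}).
\end{enumerate}

\section{Related Work}

\paragraph{Dimension, margin and precision.}
The real dimension needed for top-$k$ retrieval is studied in \citep{weller,wang}. Agarwal et al.\ \citep{agarwal} give tasks that are easy for multi-vector models and force single vectors to have high dimension. Such bounds hold at any precision and say nothing about a task of real dimension two. Bangachev et al.\ \citep{bangachev} relate dimension to margin, and observe that margin $m$ permits a codebook of size $(1+8/m)^d$. Bit budgets for approximating the values of inner products or distances are well understood \citep{alonklartag,indykwagner}, and number formats have been compared by their angular error \citep{zadeh}. Here only the order of the scores has to be kept, and no margin is assumed.

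\paragraph{Coordinates of point configurations.}
Some planar order types need exponentially long integer coordinates \citep{gps}, and so do some dot product graphs \citep{kangmuller}. Those results keep the dimension unchanged. The closest precedent we know for a bound in every dimension is due to Kane, Lovett, Moran and Zhang \citep{klmz}. They show that halfspaces have small inference dimension on bounded integer grids and unbounded inference dimension in $\R^3$. Their pigeonhole argument adapts to three-dimensional rankings, and on integer grids it gives a better exponent than ours. It depends on collisions among integer sums, which a general alphabet need not have.

\paragraph{Techniques.}
Three classical ideas enter the proof. Encoding numbers by incidences, and then replacing incidences by thin open regions, comes from universality theorems \citep{mnev,gps}. Finite differences are the standard way to show that continuous ridge functions in distinct directions with a vanishing sum are polynomials \citep{pinkus}. Real parameters are eliminated by counting sign patterns \citep{warren,goodmanpollack,goldbergjerrum}. The new ingredient is a way to enforce almost exact ties, using strict comparisons alone, in an unknown embedding of higher dimension. After an initial stage it costs only two documents per line of tied points.

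\section{Problem Setup}\label{sec:setup}

A \emph{planar task} consists of documents $z_1,\dots,z_N\in\R^2$ and $M$ queries $q_j\in\R^2$, such that no query gives two documents the same score. It can also be realized with unit vectors in $\R^3$: shrink the documents into the unit disk, lift them to the sphere, and give the normalized queries a zero third coordinate.

\begin{definition}[Existence indicator]
Vectors $u_i,v_j\in\R^d$ are \emph{faithful} to a task if
\begin{equation}\label{eq:faithful}
q_j\cdot z_i>q_j\cdot z_{i'}\quad\Longrightarrow\quad v_j\cdot u_i>v_j\cdot u_{i'}
\qquad\text{for all }i,i',j.
\end{equation}
For an alphabet $\X\subseteq\R^d$, let $\I(\X)=1$ if there are faithful vectors with all $u_i\in\X$, and $\I(\X)=0$ otherwise. When $\I(\X)=1$ we say that $\X$ \emph{serves} the task.
\end{definition}

The $u_i$ may depend on the entire task. The $v_j$ are unrestricted, so our impossibility results also hold when queries are quantized. The \emph{error} of an embedding is the fraction of the $M\binom N2$ comparisons for which \eqref{eq:faithful} fails. We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless $d$ is declared fixed. All proofs are in Appendix~\ref{app}.

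\section{A Polynomial Bound for Finite Alphabets}\label{sec:alphabet}

All of our hard tasks use the queries $q_j=(1,2j)$, $j=0,\dots,M-1$. The main step shows that the rankings of $d+1$ such queries can write long integers into a few document vectors.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $d,T\ge1$ and $n\ge2d$ be integers, and put $\eta=2^{-(n+3)d}$. For every $a\in[2^n]^T$ there is a set $Z_a\subset\R^2$ of $O(d^3(d+T)n)$ points, with marked points $m_1,\dots,m_T\in Z_a$, that has the following property. Suppose $u:Z_a\to\R^d$ and $v_0,\dots,v_d\in\R^d$ satisfy $v_j\cdot u(z)>v_j\cdot u(z')$ whenever $q_j\cdot z>q_j\cdot z'$. Then there are $v\in\R^d$ and a real polynomial $H$ of degree less than $d$ with
\[
H(2^n)-H(-2^n)\ge\tfrac12,
\qquad
|v\cdot u(m_\tau)-H(a_\tau)|\le\eta\quad\text{for all }\tau\in[T].
\]
\end{proposition}

Given $v$ and $H$, the vector $u(m_\tau)$ leaves fewer than $d$ possibilities for the $n$-bit number $a_\tau$. The pair $(v,H)$ has only $2d$ real parameters. Once $T$ is well above $2d$, the marked vectors must therefore carry a constant share of the information in $a$.

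\begin{theorem}[Impossibility for every alphabet]\label{thm:alphabet}
There is an absolute constant $C_1$ with the following property. Let $\X\subseteq\R^d$ have at most $2^{Bd}$ elements, where $B\ge1$. If
\[
M>d\qquad\text{and}\qquad N\ge C_1Bd^5,
\]
then $\I(\X)=0$ for some planar task with $N$ documents and $M$ queries. Consequently, an alphabet that serves all planar tasks with $N$ documents and $M$ queries has
\[
Bd\ge\min\bigl\{M,\,(N/C_1)^{1/5}\bigr\}.
\]
\end{theorem}

The task has to be chosen after the alphabet, since each task is served by its own $N$ documents. Nothing is assumed about the structure of $\X$. It may consist of floating-point vectors, lattice points, or vectors with a stored scale factor. Cosine scoring is covered by normalizing its elements.

Full rankings arise in top-$k$ retrieval in two ways.

\begin{corollary}[Top-$k$ retrieval]\label{cor:topk}
Let $\X$ be as in Theorem~\ref{thm:alphabet} and let $M>d$. In each case below, some planar task with $N$ documents and $M$ queries has no embedding with documents in $\X$ that meets the requirement.
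\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt]
\item \emph{(Ordered lists)} $N\ge k\ge C_1Bd^5$, and every query must score its top $k$ documents in the correct strict order.
\item \emph{(Filtered search)} $k\ge1$, $N\ge C_1Bd^5+k$, and within every subset of the corpus, every query must score the top $k$ documents of that subset strictly above the others.
\end{enumerate}
\end{corollary}

The next proposition shows how much room is left.

\begin{proposition}[Upper bounds]\label{prop:upper}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=2pt]
\item The alphabet $[N]^M$, with $M\log_2N$ bits per document, realizes any $M$ rankings of $N$ documents.
\item For $N\ge2$, some alphabet in $\R^2$ with $O(N\ln N)$ bits per document serves every planar task with at most $N$ documents.
\item For $0<\varepsilon\le\frac12$, some alphabet in $\R^2$ with $O(\varepsilon^{-2}\ln(1/\varepsilon))$ bits per document attains error at most $\varepsilon$ on every planar task.
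\end{enumerate}
\end{proposition}

For $M\le N^{1/5}$, the optimal budget over all dimensions thus lies between $\Omega(M)$ and $M\log_2N$. For each fixed $d$ with $2\le d<M$, it lies between $\Omega(N)$ and $O(N\ln N)$.

\section{Learned Codebooks and Approximate Rankings}\label{sec:learned}

In practice the alphabet is often fitted to the corpus. We model this by a decoder with shared real parameters, which may be stored at infinite precision.

\begin{definition}[Learned quantizer]
Let $d\ge1$ and $b,p,c\ge0$ be integers. A \emph{$(d,b,p,c)$-quantizer} is a family of maps $\varphi_\kappa:\R^p\to\R^d$, one for each code $\kappa\in[2^b]$. For each $\kappa$ there must be at most $2^c$ polynomials of degree at most $2^c$ such that, on each set where their signs are constant, $\varphi_\kappa$ agrees with a polynomial map of degree at most $2^c$. A parameter vector $w\in\R^p$ selects the alphabet $\X_w=\{\varphi_\kappa(w):\kappa\in[2^b]\}$.
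\end{definition}

A fixed alphabet has $p=c=0$. Learned scalar levels, product quantization \citep{jegou} and additive quantization \citep{babenko} are linear in $w$, so they have $c=0$. For instance, product quantization with $K$ centroids per subspace has $p=Kd$. A learned rotation costs nothing, because it can be moved to the queries. A ReLU decoder with $p$ weights and biases and $h$ hidden units has $c\le h$.

\begin{theorem}[Impossibility for learned quantizers]\label{thm:learned}
There is an absolute integer constant $C_2$ with the following property. Given a $(d,b,p,c)$-quantizer, put
\[
N_0=C_2\,d^3(d+p)(b+d+c).
\]
If $M>d$ and $N\ge N_0$, then some planar task with $N$ documents and $M$ queries has $\I(\X_w)=0$ for every $w\in\R^p$.
\end{theorem}

So a quantizer that serves all planar tasks with $N$ documents has $\max\{d,b,p,c\}=\Omega(N^{1/5})$. Some dependence on $p$ is necessary, as $2N$ parameters can store the corpus itself.

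\begin{theorem}[Error floor]\label{thm:approx}
For every $(d,b,p,c)$-quantizer and every $N\ge N_0$, there is a planar task with $N$ documents and $d+1$ queries on which every embedding with documents in any one $\X_w$ has error at least
\[
\frac1{2(d+1)N_0^2}.
\]
\end{theorem}

In particular, a fixed alphabet with $B\ge1$ that attains error $\varepsilon$ on all planar tasks has $B^2d^{11}=\Omega(1/\varepsilon)$. With Proposition~\ref{prop:upper}(iii), the optimal budget $Bd$ lies between $\Omega(\varepsilon^{-1/11})$ and $O(\varepsilon^{-2}\ln(1/\varepsilon))$.

\section{Relation to Prior Work}

\paragraph{Comparison with the counting bound.}
The bound of \citep{okajima} concerns unordered sets and draws its strength from having $\binom Nk$ queries. Ours concerns order and needs only $d+1$ queries. It cannot be obtained by comparing the number of tasks with the number of configurations. By \eqref{eq:warren} below, planar tasks with $M\le N$ have only $2^{O(N\ln N)}$ ranking patterns, which amounts to $O(\ln N)$ bits per document. Proposition~\ref{prop:rigid} shows that inner-product scoring prevents this information from being divided evenly among the documents.

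\paragraph{Implications for quantizer design.}
Precision and dimension can be very far from interchangeable. With $M$ queries, $\log_2N$ bits per coordinate suffice in dimension $M$, while dimension $M-1$ needs $\Omega(N/M^5)$. Moreover, in fixed dimension the error in the score values falls exponentially with the number of bits, whereas by Theorem~\ref{thm:approx} the worst-case ranking error falls only polynomially. Within our model, any ranking guarantee with a polylogarithmic budget and a decoder of polylogarithmic size must assume more about the data than low dimension, for example a margin.

\section{Illustration with Three Queries}

The mechanism is visible for $d=2$. This section is informal and is not used in the proofs. The queries score a point $(x,y)$ by $x$, $x+2y$ and $x+4y$. Suppose for the moment that a re-embedding also had to preserve ties. Its scores would then be $g_0(x)$, $g_1(x+2y)$ and $g_2(x+4y)$ for increasing functions $g_j$. Three vectors in $\R^2$ are dependent, so these scores satisfy a linear relation. Assume that $g_1$ appears in it.

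Add up the relation at the points $(t,0)$, $(t,1)$, $(t-4,1)$, $(t-4,2)$ with signs $+,-,-,+$. The terms in $g_0$ and $g_2$ cancel, leaving
\[
g_1(t+2)-2g_1(t)+g_1(t-2)=0.
\]
A small grid of documents therefore makes $g_1$ affine on nearby even integers. An overlapping grid of twice the spacing extends the same affine function, and we may choose which coset this grid occupies. After $n$ doublings the choices have spelled out an arbitrary $n$-bit number, and the score of one document reveals it.

For general $d$, affine functions are replaced by polynomials of degree less than $d$. The remaining difficulty is that tasks have no ties. The proof surrounds each line of tied points by two guard documents, and uses the same linear relation to show that their scores are extremely close.

\section{Limitations and Future Work}

The results are worst-case and asymptotic. The hard tasks have exponentially small score gaps, and for $d$ in the hundreds the required corpus is far larger than those in use. We do not claim that the exponent of $d$ in Theorem~\ref{thm:alphabet}, or the exponents of $\varepsilon$ in Section~\ref{sec:learned}, are optimal.

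The proof uses each query vector at many cutoffs. It does not give a polynomial bound for unordered top-$k$ sets at a single cutoff of an unfiltered corpus. It also relies on exact inner products of single vectors, so multi-vector and other nonlinear scoring rules are not covered.

\section{Conclusion}

Rankings that two real coordinates describe exactly can require polynomially many bits per document, whichever alphabet is fixed in advance and whichever dimension is used. Fitting a small codebook does not remove this cost, and tolerating error $\varepsilon$ still leaves a cost polynomial in $1/\varepsilon$. In the worst case, the real dimension of a ranking task therefore does not control the size of the index that it needs.

\appendix
\section{Proofs}\label{app}

\subsection*{Auxiliary Lemmas}

We use three published results.

\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \emph{Sign patterns} \citep{warren,goldbergjerrum}. If $s\ge P\ge1$ and $\Delta\ge1$, then the number of sign vectors in $\{-,0,+\}^s$ taken by $s$ real polynomials of degree at most $\Delta$ in $P$ variables is at most
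\begin{equation}\label{eq:warren}
(8e\Delta s/P)^P.
\end{equation}
\item \emph{Least common multiples} \citep{hanson}. $\operatorname{lcm}(1,\dots,d)<3^d$.
\item \emph{Partitions} \citep{matousek}. For $2\le m<N$, any $N$ points in the plane can be split into classes with sizes in $[m,2m)$ such that, for every line, only $O(\sqrt{N/m})$ classes have points strictly on both sides of it.
\end{itemize}

Put $r=d(d+1)$. For an index $i\in\{0,\dots,d\}$ define
\begin{equation}\label{eq:Pi}
\Pi(Y)=\prod_{0\le j\le d,\ j\ne i}\bigl(1-Y^{2|i-j|}\bigr)=\sum_{l=0}^{r'}\pi_lY^l.
\end{equation}
Its degree satisfies $2\le r'\le r$. Also $\pi_0=1$, $\pi_{r'}=\pm1$ and $\sum_l|\pi_l|\le2^d$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\psi:\{-1,0,\dots,2r\}\to\R$ satisfy $|\psi(t)|\le\theta$ for $0\le t<r'$, and $|\sum_l\pi_l\psi(t-l)|\le4^d\theta$ for $r'-1\le t\le2r$. Then $|\psi(t)|\le2^{9d}\theta$ for all $t$.
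\end{lemma}

\begin{proof}
The hypothesis at $t=r'-1$ gives $|\psi(-1)|\le(4^d+2^d)\theta$. Next let $\Psi(Y)=\sum_{t=0}^{2r}\psi(t)Y^t$. Each coefficient of $\Pi\Psi$ of degree at most $2r$ has absolute value at most $4^d\theta$. The power series $1/\Pi$ has nonnegative coefficients, so those of degree at most $2r$ sum to at most $y^{-2r}/\Pi(y)$ for any $y\in(0,1)$.

Take $y=e^{-1/(2d)}$, so that $y^{-2r}=e^{d+1}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
\[
\Pi(y)\ge\frac{i!\,(d-i)!}{(2d)^d}\ge\frac{d!}{(4d)^d}\ge(4e)^{-d}.
\]
Writing $\Psi=(\Pi\Psi)\cdot(1/\Pi)$ gives $|\psi(t)|\le e(16e^2)^d\theta\le2^{9d}\theta$ for $0\le t\le2r$.
\end{proof}

\begin{lemma}[Level sets]\label{lem:level}
Let $H$ be a polynomial of degree less than $d$ with $H(2^n)-H(-2^n)\ge\frac12$, and let $\eta=2^{-(n+3)d}$. For every $y\in\R$, fewer than $d$ integers $s\in[2^n]$ satisfy $|H(s)-y|\le\eta$.
\end{lemma}

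\begin{proof}
Suppose there are $d$ such integers, and interpolate $H-y$ at them. Each Lagrange basis polynomial has absolute value at most $2^{(n+1)(d-1)}$ on $[-2^n,2^n]$. Hence $|H(\pm2^n)-y|\le d\,2^{-2d-n-1}<\frac14$, a contradiction.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:rigid}}

Write $\ell_j(x,y)=x+2jy$ for $0\le j\le d$. Let $e_1=(1,0)$ and $h_i=(-2i,1)$, so that
\[
\ell_j(e_1)=1,\qquad\ell_j(h_i)=2(j-i).
\]
For $t\in\Z$, let $\langle j,t\rangle$ denote the line $\{\ell_j=t\}$, and call $j$ its direction. Put
\[
\Lambda=2\operatorname{lcm}(1,\dots,d),\qquad R=\Lambda2^n,\qquad L=n+2d+2,\qquad S=10dL.
\]
Then $2r+1\le R<2^L$ and $n+4\le L\le3n$. Steps 1--3 construct $Z_a$, and Steps 4--6 analyze an embedding of it.

\paragraph{Step 1: frames.}
A \emph{frame} is a pair $(\alpha,\rho)$ of integers with $\rho$ a power of two. The \emph{root} is $(0,1)$. The \emph{children} of $(\alpha,\rho)$ are the frames $(\alpha+\beta\rho,2\rho)$ with $\beta\in\{-1,0,1\}$. Index $t$ of a frame refers to the integer $\alpha+\rho t$. Thus index $t$ of a child is index $\beta+2t$ of its parent.

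For an integer $A$ with $|A|<2^L$, the frames
\[
\bigl(\operatorname{sgn}(A)\,(|A|\bmod2^l),\ 2^l\bigr),\qquad l=0,\dots,L,
\]
form a path of successive children from the root to $(A,2^L)$. We use all frames on the paths for $A\in\{\Lambda a_1,\dots,\Lambda a_T,R,-R\}$.

Each of these frames contributes to $Z_a$ the points
\[
(\alpha+\rho x,\ \rho y),\qquad x,y\in\Z,\quad|x|\le5r,\quad0\le y\le d.
\]
In particular, $Z_a$ contains $(\pm R,0)$ and the points $m_\tau=(\Lambda a_\tau,0)$. The \emph{lines of the frame} are the $\langle j,\alpha+\rho t\rangle$ with $0\le j\le d$, $t\in\Z$ and $|t|-j^2\le5r$. The lines $\langle j,t\rangle$ with $|t|\le2r$ are called \emph{seeds}.

\paragraph{Step 2: ordering the lines.}
We list the lines of all frames without repetition, seeds first, so that the following holds. Each non-seed line, of direction $i$ say, contains a point $z$, its \emph{anchor}, such that every line $\langle j,\ell_j(z)\rangle$ with $j\ne i$ comes earlier in the list.

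Process the frames in increasing order of $\rho$. The lines of a frame with $|t|\le2r$ are already listed. Indeed, they are seeds if the frame is the root, and otherwise they are lines of a parent, because $|\beta+2t|\le4r+1\le5r$. Append the remaining lines in increasing order of $|t|-j^2$, skipping those already present.

For the line $\langle i,\alpha+\rho t\rangle$ with $t>2r$, take $z=(\alpha+\rho(t-2i^2),\rho i)$. Then $\ell_j(z)=\alpha+\rho t_j$, where $t_j=t-2i^2+2ij$. We have $t_i=t$, $t_j\ge t-2d^2>0$, and
\[
t_j-j^2=t-i^2-(i-j)^2.
\]
So for $j\ne i$ the line $\langle j,\ell_j(z)\rangle$ belongs to the frame and comes earlier. For $t<-2r$, reflect this choice through the point $(\alpha,0)$.

\paragraph{Step 3: guards.}
Let $\delta_\nu=(4d+4)^{-\nu}$. The \emph{pair} with center $z$, direction $i$ and depth $\nu$ consists of the points $z^\pm=z+\delta_\nu(h_i\pm e_1)$. It satisfies
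\begin{equation}\label{eq:offset}
\ell_j(z^\pm)-\ell_j(z)=\delta_\nu\bigl(2(j-i)\pm1\bigr).
\end{equation}
For $j=i$ these offsets are $\pm\delta_\nu$. For $j\ne i$ they have a common sign, and their absolute values lie in $[\delta_\nu,(2d+1)\delta_\nu]$. Note that $(2d+1)\delta_\nu<\delta_{\nu-1}/2$.

Add the following pairs to $Z_a$.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item For all integers $|t|\le2r$, $0\le i\le d$ and $1\le\nu\le S$, add the pair with center $(t,0)$, direction $i$ and depth $\nu$. The one of depth $S$ is the \emph{guard} of the seed $\langle i,t\rangle$.
\item Number the non-seed lines $S+1,S+2,\dots$ in list order. The \emph{guard} of line $\nu$ is the pair centered at its anchor, with its direction and with depth $\nu$.
\end{itemize}

There are at most $(T+2)(L+1)$ frames, each with $O(d^3)$ points and lines. The first kind of pair contributes $O(d^3S)$ points. Hence $|Z_a|=O(d^3(d+T)n)$.

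\paragraph{Step 4: ties are nearly preserved.}
Fix $u$ and $v_0,\dots,v_d$ as in the statement. There is a nontrivial relation $\sum_j\lambda_jv_j=0$. Put $F_j(z)=|\lambda_j|\,v_j\cdot u(z)$ for $z\in Z_a$. Then, for suitable signs $\sigma_j\in\{\pm1\}$,
\begin{equation}\label{eq:relation}
\sum_{j=0}^d\sigma_jF_j=0,
\qquad\text{and}\qquad
\ell_j(z)>\ell_j(z')\ \Longrightarrow\ F_j(z)\ge F_j(z').
\end{equation}
The last inequality is strict when $\lambda_j\ne0$. We can therefore rescale the relation so that
\begin{equation}\label{eq:norm}
\max_j\bigl(F_j(R,0)-F_j(-R,0)\bigr)=1.
\end{equation}

For a pair, write $D_j=F_j(z^+)-F_j(z^-)$. By \eqref{eq:offset} and \eqref{eq:relation}, all $D_j$ are nonnegative and $\sum_j\sigma_jD_j=0$. Hence
\begin{equation}\label{eq:triangle}
D_i\le\sum_{j\ne i}D_j\qquad\text{for every }i.
\end{equation}
Define the \emph{width} of a listed line of direction $i$ to be the value $D_i$ of its guard. We claim that every width is at most
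\[
\xi=(d+1)2^{-S}.
\]

\emph{Seeds.} Let $D_j(t,i,\nu)$ refer to the pair with center $(t,0)$, direction $i$ and depth $\nu\le S$. Put
\[
E_\nu=\sum_{t,i,j}D_j(t,i,\nu),\qquad K_\nu=\sum_{t,i}D_i(t,i,\nu).
\]
By \eqref{eq:triangle}, $2K_\nu\le E_\nu$. For fixed $t$ and $\nu$, the $d+1$ pairs are the consecutive pairs in a horizontal row of $d+2$ points. So $\sum_iD_j(t,i,\nu)$ telescopes to the difference of $F_j$ between the two ends of the row.

The $\ell_j$-values of the row of depth $\nu+1$ lie strictly between $t-\delta_\nu$ and $t+\delta_\nu$. By monotonicity, $\sum_iD_j(t,i,\nu+1)\le D_j(t,j,\nu)$. Summing over $t$ and $j$ gives $E_{\nu+1}\le K_\nu$ for $\nu<S$.

The $\ell_j$-values of the rows of depth $1$ lie in the disjoint intervals $(t-\frac12,t+\frac12)\subset(-R,R)$. So $E_1\le d+1$ by \eqref{eq:norm}. It follows that $K_S\le\xi$, and $K_S$ is the total width of the seeds.

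\emph{Other lines.} Let $W_\nu$ be the width of line $\nu>S$, and let this line have direction $i$ and anchor $z$. For each $j\ne i$, let it charge the value $D_j$ of its guard to the earlier line $\langle j,\ell_j(z)\rangle$. By \eqref{eq:triangle}, $W_\nu$ is at most the sum of the charges that line $\nu$ makes.

Now fix a listed line of direction $j$. Each later line charges it at most once, and the guards of the lines that charge it have distinct depths, all greater than the depth of its own guard. By \eqref{eq:offset}, the closed $\ell_j$-intervals spanned by these guards are pairwise disjoint, and they lie strictly inside the interval spanned by its own guard. By monotonicity, the charges that the line receives sum to at most its width. Therefore, for every non-seed line $\mu$,
\[
\sum_{S<\nu\le\mu}W_\nu\ \le\ K_S+\sum_{S<\nu<\mu}W_\nu.
\]
This gives $W_\mu\le K_S\le\xi$ and proves the claim.

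A point on a listed line of direction $j$ lies strictly between the two guard points in $\ell_j$-value. We conclude that
\begin{equation}\label{eq:tie}
|F_j(z)-F_j(z')|\le\xi\quad\text{whenever $z,z'\in Z_a$ lie on the same listed line of direction $j$.}
\end{equation}

\paragraph{Step 5: a recurrence in every frame.}
From now on, let $i$ be an index attaining the maximum in \eqref{eq:norm}, and let $\Pi$ be given by \eqref{eq:Pi}. Put $g(s)=F_i(s,0)$ whenever $(s,0)\in Z_a$. We show that every frame $(\alpha,\rho)$ in use satisfies
\begin{equation}\label{eq:rec}
\Bigl|\sum_l\pi_l\,g\bigl(\alpha+\rho(t-l)\bigr)\Bigr|\le4^d\xi
\qquad\text{for all integers }0\le t\le2r.
\end{equation}

Let $x=t-\sum_{j<i}2(i-j)$, which lies in $[-r,2r]$. For $U\subseteq\{0,\dots,d\}\setminus\{i\}$ put
\[
z_U=(\alpha,0)+\rho\Bigl(xe_1+\sum_{j\in U}h_j\Bigr).
\]
Every value $\ell_j(z_U)$ has index in $[x-r,x+r]\subseteq[-2r,3r]$. This includes the first coordinate $\ell_0(z_U)$, and the second coordinate is $\rho|U|$ with $|U|\le d$. Hence $z_U$ and $(\ell_i(z_U),0)$ belong to $Z_a$, and all $d+1$ lines through $z_U$ are listed.

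For $j\ne i$ and $j\notin U$, the points $z_U$ and $z_{U\cup\{j\}}$ lie on one line of direction $j$. So \eqref{eq:tie} gives $|\sum_U(-1)^{|U|}F_j(z_U)|\le2^{d-1}\xi$. By \eqref{eq:relation}, the corresponding sum for $F_i$ is at most $d2^{d-1}\xi$ in absolute value. Applying \eqref{eq:tie} in direction $i$ now yields
\[
\Bigl|\sum_U(-1)^{|U|}g\bigl(\ell_i(z_U)\bigr)\Bigr|\le(d2^{d-1}+2^d)\xi\le4^d\xi.
\]
The index of $\ell_i(z_U)$ is $t-\sum_{j\in V}2|i-j|$, where $V$ is the symmetric difference of $U$ and $\{0,\dots,i-1\}$. Thus the last sum is $(-1)^i$ times the sum in \eqref{eq:rec}, which proves \eqref{eq:rec}.

\paragraph{Step 6: one polynomial for all frames.}
Since $\pi_0$ and $\pi_{r'}$ are nonzero, there is a unique $G:\Z\to\R$ that agrees with $g$ on $\{0,\dots,r'-1\}$ and satisfies $\sum_l\pi_lG(s-l)=0$ for all $s\in\Z$. As $\Pi(Y)$ divides $\Pi(Y^\rho)$, we also have $\sum_l\pi_lG(s-\rho l)=0$ for all $s$ and every positive integer $\rho$.

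For a frame $(\alpha,\rho)$, put
\[
\psi(t)=(g-G)(\alpha+\rho t),\qquad\theta=\max\Bigl\{\xi,\ \max_{0\le t<r'}|\psi(t)|\Bigr\}.
\]
At the root, $\theta=\xi$. By \eqref{eq:rec} and Lemma~\ref{lem:extra}, $|\psi(t)|\le2^{9d}\theta$ for $-1\le t\le2r$. The indices $0\le t<r'$ of a child are the indices $\beta+2t\in[-1,2r]$ of its parent. So $\theta$ grows by a factor of at most $2^{9d}$ at each step of a path. Taking $t=0$ in the last frame $(A,2^L)$ gives
\[
|g(A)-G(A)|\le2^{9dL}\xi=(d+1)2^{-dL}\le\eta
\qquad\text{for }A\in\{\Lambda a_1,\dots,\Lambda a_T,R,-R\}.
\]

Every exponent $2|i-j|$ in \eqref{eq:Pi} divides $\Lambda$, so $\Pi(Y)$ divides $(1-Y^\Lambda)^d$. The $d$-th finite difference of $s\mapsto G(\Lambda s)$ therefore vanishes on $\Z$. Hence $G(\Lambda s)=H(s)$ for a polynomial $H$ of degree less than $d$. With $v=|\lambda_i|v_i$ we obtain $|v\cdot u(m_\tau)-H(a_\tau)|\le\eta$. Finally, \eqref{eq:norm} gives $H(2^n)-H(-2^n)\ge1-2\eta\ge\frac12$. \qed

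\subsection*{Proof of Theorems~\ref{thm:alphabet} and~\ref{thm:learned}}

Fix a $(d,b,p,c)$-quantizer. We apply Proposition~\ref{prop:rigid} with
\[
P=p+2d,\qquad T=2P,\qquad n=2b+2d+3c+15.
\]
Call $a\in[2^n]^T$ \emph{easy} if, for some $w$, the hypothesis of that proposition holds for a map $u:Z_a\to\X_w$ and some $v_0,\dots,v_d$. We show that not every $a$ is easy.

Consider codes $\kappa_1,\dots,\kappa_T$, parameters $w\in\R^p$, a vector $v\in\R^d$ and a polynomial $H$ of degree less than $d$. They define the sets
\[
J_\tau=\bigl\{s\in[2^n]:\ |v\cdot\varphi_{\kappa_\tau}(w)-H(s)|\le\eta\bigr\},\qquad\tau\in[T].
\]
By Proposition~\ref{prop:rigid} and Lemma~\ref{lem:level}, every easy $a$ lies in a product $J_1\times\dots\times J_T$ of this form in which each factor has fewer than $d$ elements.

We count the possible tuples $(J_1,\dots,J_T)$. There are $2^{bT}$ choices of codes. Fix one, and regard $(w,v,H)$ as a point of $\R^P$. The pieces of the maps $\varphi_{\kappa_\tau}$ are selected by the signs of $T2^c$ polynomials of degree at most $2^c$, after padding the lists if necessary. By \eqref{eq:warren}, these take at most $(16e\,4^c)^P$ sign vectors.

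Once that sign vector is fixed, each $\varphi_{\kappa_\tau}$ may be replaced by a polynomial map. The tuple is then determined by the signs of the $2T2^n$ polynomials
\[
v\cdot\varphi_{\kappa_\tau}(w)-H(s)\pm\eta,\qquad\tau\in[T],\ s\in[2^n].
\]
These have degree at most $2^{c+1}$, so they take at most $(64e\,2^{c+n})^P$ sign vectors. Since $1024e^2<2^{13}$, the number of easy $a$ is at most
\[
2^{bT}\cdot2^{(n+3c+13)T/2}\cdot d^T\le2^{(n-1)T}.
\]
Thus a uniformly random $a$ is easy with probability at most $2^{-T}$.

Fix an $a$ that is not easy. For a large enough $C_2$ we have $|Z_a|\le N_0$. Add arbitrary points to reach $N$ documents, and take the queries $q_0,\dots,q_{M-1}$. Perturb the documents so that no ties remain and all strict comparisons persist. The result is a planar task. Faithful vectors for it with documents in some $\X_w$ would respect every strict comparison in $Z_a$, making $a$ easy. This proves Theorem~\ref{thm:learned}.

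A nonempty alphabet with at most $2^{Bd}$ elements is a $(d,\lceil Bd\rceil,0,0)$-quantizer. For $B\ge1$ it has $N_0\le3C_2Bd^5$. This proves the first assertion of Theorem~\ref{thm:alphabet} with $C_1=3C_2$. If the alphabet serves all tasks of the given size, then either $Bd\ge d\ge M$ or $(Bd)^5\ge Bd^5>N/C_1$. \qed

\subsection*{Proof of Corollary~\ref{cor:topk}}

All the queries $q_j$ have first coordinate $1$. So documents placed far to the left on the horizontal axis rank last for every query, and documents placed far to the right rank first.

For (i), take the task of Theorem~\ref{thm:alphabet} with $k$ documents and add $N-k$ documents far to the left. The ordered top-$k$ lists are the rankings of the original task.

For (ii), take the task with $N-k+1$ documents and add $k-1$ documents far to the right. Consider the subset formed by the added documents and any two original ones. Its top $k$ omit exactly the worse of the two. The requirement therefore forces every comparison of the original task to be correct. \qed

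\subsection*{Proof of Proposition~\ref{prop:upper}}

(i) Let coordinate $j$ of a document be its position from the bottom in ranking $j$, and use the standard basis vectors as queries.

(ii) For a configuration of $N$ points, consider all difference vectors $z_i-z_{i'}$. Record the signs of the determinant and of the inner product of every two of them. These are $O(N^4)$ quadratic polynomials in $2N$ variables, so by \eqref{eq:warren} there are $2^{O(N\ln N)}$ possible records.

An ordering is the strict ranking of some query exactly when the convex hull of its consecutive differences avoids the origin. By Carath\'eodory's theorem, it suffices to check sets of at most three differences. The record decides these checks. It shows which differences vanish. Two nonzero vectors have the origin in their hull exactly when their determinant is zero and their inner product is negative. If no smaller subset does so, three vectors have the origin in their hull exactly when their three cyclic determinants are nonzero and of equal sign.

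Configurations with the same record therefore admit the same rankings. Choose one configuration for each record and each size up to $N$, and let the alphabet be the union of their points. It has $2^{O(N\ln N)}$ elements.

(iii) Let $s=\lceil C\varepsilon^{-2}\rceil$ for a large constant $C$, and use the alphabet of (ii) for $2s$ documents. If $N\le2s$, the error is zero. Otherwise apply the partition theorem with $m=\lfloor N/s\rfloor$, which gives at most $2s$ classes. Pick a representative of each class and embed the representatives faithfully. Give every document the vector of its representative.

Fix a query. A comparison can fail only if the two documents lie in one class, or in two classes whose score intervals overlap. In the second case, the lowest score of one class lies strictly inside the interval of the other. Each lowest score defines a line, so it lies strictly inside $O(\sqrt s)$ intervals. Hence $O(s^{3/2})$ pairs of classes overlap, and $O(s^{3/2}m^2)=O(N^2/\sqrt s)$ comparisons fail. The error is $O(s^{-1/2})$, which is at most $\varepsilon$ for large $C$. \qed

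\subsection*{Proof of Theorem~\ref{thm:approx}}

Take the task of Theorem~\ref{thm:learned} with $N_0$ documents and $d+1$ queries. Replace each document by a cluster of at least $\lfloor N/N_0\rfloor\ge N/(2N_0)$ nearby documents, with $N$ in total and no ties. Make the clusters so small that any choice of one document per cluster has the rankings of the original task.

Fix an embedding with documents in some $\X_w$. Choose one document from each cluster, uniformly and independently. By Theorem~\ref{thm:learned}, at least one comparison among the chosen documents always fails. Any given pair of documents is chosen with probability at most $(2N_0/N)^2$. So at least $N^2/(4N_0^2)$ comparisons fail, out of at most $(d+1)N^2/2$. \qed

\end{document}
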